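\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{mycor}[mythm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydefn}[mythm]{Definition}
\newtheorem{myrem}[mythm]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\DD{\mathbb D}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\veps{\varepsilon}
\def\gg{\mathfrak g}
\def\LL{\mathcal L}
\def\HH{\mathcal H}
\def\WW{\mathcal W}
\def\RR{\mathcal R}
\def\VV{\mathcal V}
\def\bG{\mathbf G}
\def\bD{\mathbf D}
\def\bR{\mathbf R}
\def\bS{\mathbf S}
\def\bC{\mathbf C}
\def\la{\langle}
\def\ra{\rangle}
\def\wt{\widetilde}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{The existence of deterministic optimal Markov controls, without convexity, for diffusions that drive a smooth hidden environment}
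\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon control of the drift of a uniformly elliptic diffusion. The diffusion drives an unobserved random environment, the cost depends on both, and the action may depend only on time and the current position of the diffusion. We assume that the action set is compact, that the drift is bounded, and that the data are continuous in the action and smooth in the environment variable, with suitable growth. We prove that a deterministic optimal control exists, with no convexity assumption. In fact, every measurable selection from the support of an optimal randomized control is optimal. The proof uses random oscillations of the drift whose effects on the diffusivity cancel. The conclusion can fail if the action enters the environment directly, or if the environment enters the drift of the diffusion, however weakly.
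\end{abstract}

\section{Introduction}

Controlled Markov processes are the usual models for queues, inventories and populations. Consider a service station whose manager chooses a service rate after looking at the current workload. The running cost often depends on a second quantity as well, such as a market price, which responds to the past workload and which the manager does not use. Shao and Zhao \cite{SZ} formulated this as a Markov decision process in a random environment. Their workload is a Markov chain, and their price is a diffusion driven by it. They obtained an optimal \emph{randomized} control within a class having a prescribed modulus of continuity in time, and they pointed out how hard it is to reach an optimality equation in this setting.

However, a manager with two service rates needs to know which one to use. Under complete observation, dynamic programming gives the answer: for drift control of a nondegenerate diffusion, one minimizes the Hamiltonian pointwise, and no convexity is needed \cite{Dav}. This argument is unavailable when the environment is hidden, because a change of the control also changes the conditional law of the environment. Compactification methods \cite{ENJ,HL} give a randomized control, and they turn it into a deterministic one only under a convexity condition.

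In this work we settle the question when the workload is a diffusion, as it is in heavy traffic, and the data are smooth in the environment variable. The model is then a case of Fleming's problem \cite{Fl}, in which controls depend on some of the current coordinates of a diffusion. The existence theorems of Fleming \cite{Fl} and of Ahmed and Teo \cite{AT} for this problem require convexity. More recent results under partial or decentralized information give optimal relaxed controls and nearly optimal ordinary ones \cite{PY}, or optimal Markov controls for convex teams \cite{SSY}. We show that convexity can be dropped, and hence that two service rates are no obstacle.

More precisely, we consider
\begin{align}
\d Y_t&=b(t,Y_t,u_t)\,\d t+\sigma(t,Y_t)\,\d W_t,& Y_0&=y_0\in\R^d,\label{Y}\\
\d X_t&=\beta(t,X_t,Y_t,\zeta)\,\d t+\gamma(t,X_t,Y_t,\zeta)\,\d B_t,& X_0&=x_0\in\R^n.\label{X}
\end{align}
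The Brownian motions $W,B$ and the random element $\zeta$ are independent. The element $\zeta$ is unobserved and may be the whole path of an exogenous process. The matrix $\sigma$ is nondegenerate, while $\gamma$ may vanish. We minimize
\[
\E\Big[\int_0^T f(t,X_t,Y_t,\zeta,u_t)\,\d t+g(X_T,Y_T,\zeta)\Big]
\]
over controls $u_t=u(t,Y_t)$ with values in a compact set $U$, and over their randomized versions. Path-dependent costs such as $g(\int_0^T\phi(Y_t)\d t,Y_T)$, with $\phi$ bounded, are included.

The contribution has two parts. First, under (H1)--(H4) below, a deterministic optimal control exists, and \emph{every} selection from the support of an optimal randomized control is optimal (Theorem \ref{main}). No regularity is imposed on the controls. Existence extends to teams whose cost is additive in the actions (Theorem \ref{team}). Second, the one-way coupling in \eqref{Y}--\eqref{X} cannot be discarded. For the scalar drift $u+h_\zeta(y)$, with $u=\pm1$ and finitely many values of $\zeta$, deterministic optimal controls exist for all environments and costs exactly when $h_\zeta$ does not depend on $\zeta$ (Theorem \ref{sharp}). We do not treat controlled volatility, nor controls depending on the observed history as in \cite{FP}.

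In discrete time, randomization is easy to remove because the cost is affine in the decision rule of each stage; see \cite{Kuhn,YS}. For a diffusion, a drift that oscillates rapidly in time has a second order effect: it adds diffusivity. A drift that oscillates in space can reduce the diffusivity, as is well known in transport theory \cite{LJ,VA}. We combine the two oscillations so that their effects cancel. The first nonzero Taylor coefficient of the cost at a minimum then has expectation close to zero. Since that coefficient is nonnegative, it must vanish. The search for such a perturbation was suggested by directed polymers, whose normalized weights average to one \cite{Com}. High-frequency perturbations were used in \cite{MNP,Maz} to prove bang-bang properties for bilinear control of elliptic and parabolic equations. There a monotonicity assumption gives the second variation a strict sign. Here there is no such sign, and variations of all orders must be treated.

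Section 2 gives the formulation and proves the existence theorem. Section 3 deals with teams and with environments that act on the observed process.

\section{Optimal Markov control for diffusions in a random environment}

\subsection{Formulation and assumptions}

Fix $T>0$ and put $\DD=(0,T)\times\R^d$. We write $z=(t,y)$ and $z'=(s,y')$ for its points. A \emph{box} is a set $[t_0,T-t_0]\times[-L,L]^d$ with $t_0>0$. The element $\zeta$ takes values in a standard Borel space. All coefficients are Borel measurable, and we use the following hypotheses.

\begin{itemize}
\item[(H1)] $U$ is a compact metric space. The drift $b$ is bounded, and continuous in $u$.
\item[(H2)] $\sigma$ is bounded with bounded derivatives of all orders, and $a=\sigma\sigma^{\mathsf T}$ is uniformly positive definite.
\item[(H3)] $\beta$ and $\gamma$ are smooth in $x$, with $|\beta|+|\gamma|\le C(1+|x|)$ and $|\nabla_x^j\beta|+|\nabla_x^j\gamma|\le C_j$ for $j\ge1$.
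\item[(H4)] $f$ is smooth in $x$ and continuous in $u$. The derivatives $\nabla_x^j\nabla_y^ig$, $j\ge0$, $0\le i\le2$, exist and are continuous in $(x,y)$. There are $q\ge0$ and a function $\Xi$ with $\E\,\Xi(\zeta)^2<\infty$ such that, for these $i,j$,
\[
|\nabla_x^jf|+|\nabla_x^j\nabla_y^ig|\le C_j\,\Xi(\zeta)(1+|x|)^q\e^{q|y|}.
\]
\end{itemize}

In particular, $b,\beta,\gamma,f$ need only be measurable in $(t,y)$.

\begin{mydefn}
A \emph{relaxed Markov control} is a Borel family $\mu=(\mu_z)_{z\in\DD}$ of probability measures on $U$. It is \emph{deterministic} if $\mu_z=\delta_{u(z)}$ for a Borel map $u:\DD\to U$. The set of relaxed Markov controls, identified when they agree almost everywhere, is denoted by $\RR$.
\end{mydefn}

For a function $\psi(z,u)$ write $\psi^\mu(z)=\int_U\psi(z,u)\mu_z(\d u)$. By Girsanov's theorem, \eqref{Y} with drift $b^\mu$ has a weak solution, which is unique in law and Markov. We take $(B,\zeta)$ independent of it, solve \eqref{X}, and set
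\[
J(\mu)=\E\Big[\int_0^Tf^\mu(t,X_t,Y_t,\zeta)\,\d t+g(X_T,Y_T,\zeta)\Big].
\]
A control $\mu$ is \emph{optimal} if it minimizes $J$ on $\RR$. It is \emph{locally optimal} if $J(\mu)\le J(\nu)$ whenever $\sup_z\|\nu_z-\mu_z\|_{\rm TV}$ is small enough.

We say that $\mu^j\to\mu$ if $\int_\DD\psi^{\mu^j}\d z\to\int_\DD\psi^\mu\d z$ for all $\psi\in L^1(\DD;C(U))$. With this weak$^*$ topology, $\RR$ is compact and metrizable \cite{Bor}.

\subsection{Existence of optimal control}

\begin{mythm}\label{main}
Assume (H1)--(H4).
\begin{itemize}
\item[(i)] There is a deterministic Markov control that is optimal in $\RR$.
\item[(ii)] If $\mu$ is locally optimal, $\nu\in\RR$, and $\operatorname{supp}\nu_z\subset\operatorname{supp}\mu_z$ for almost every $z$, then $J(\nu)=J(\mu)$.
\end{itemize}
\end{mythm}

\begin{mycor}[Bang-bang principle]
Assume in addition that $U$ is a convex polytope, $b$ is affine in $u$, and $f$ is concave in $u$. Then some deterministic optimal Markov control takes its values in the vertices of $U$.
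\end{mycor}

\begin{proof}
Write each action as an average of vertices, with Borel weights. This replaces any control by a relaxed control on the vertices with the same drift and no larger cost. Now apply Theorem \ref{main} to the set of vertices.
\end{proof}

In this subsection we obtain a perturbation formula and the existence of a relaxed optimal control. The randomization is removed in Subsection 2.3.

Let
\[
A(z)=\beta\cdot\nabla_x+\tfrac12\operatorname{tr}(\gamma\gamma^{\mathsf T}\nabla_x^2).
\]
By It\^o's formula we may add $Ag+\frac12\operatorname{tr}(a\nabla_y^2g)+b\cdot\nabla_yg$ to $f$ and drop $g$. This changes $J$ by a constant and preserves (H4), with a larger $q$. So we assume $g=0$ for the rest of this section.

\medskip\noindent\textbf{The observed process.}
A kernel $G(z,z')$, vanishing for $s\ge t$, acts by
\[
Gv(z)=\int G(z,z')v(z')\,\d z',\qquad G^*\Phi(z')=\int G(z,z')\Phi(z)\,\d z.
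\]
For a bounded Borel drift $h:\DD\to\R^d$, let $\E^h_{z'}$ refer to \eqref{Y} with drift $h$, started at $z'$.

For $\tau>0$ put $\gg(\tau,\eta)=\tau^{-d/2}\e^{-c|\eta|^2/\tau}$, with $c>0$ small and fixed. Let $\Gamma_a(\tau,\cdot)$ be the centered Gaussian density with covariance $\tau a$. Let $\HH$ consist of the functions on $\DD$ having an extension $v$ to $\R^{1+d}$ with
\[
\int(1+|\omega|+|\xi|^2)\,|\hat v(\omega,\xi)|^2\,\d\omega\,\d\xi<\infty.
\]
The squared norm is the infimum of this integral over all extensions. Bounded subsets of $\HH$ are relatively compact in $L^2(Q)$ for every box $Q$.

\begin{myprop}\label{scalar}
There are a kernel $G_h$ and an $\R^d$-valued kernel $D_h$ such that $G_h^*\Phi(z')=\E^h_{z'}\int_s^T\Phi(t,Y_t)\d t$ and, with $(\tau,\eta)=z-z'$,
\begin{gather}
|G_h|\le C\gg(\tau,\eta),\qquad |D_h|\le C\tau^{-1/2}\gg(\tau,\eta),\label{gauss}\\
\big|D_h(z,z')-\tau^{-1}a(z)^{-1}\eta\,\Gamma_{a(z)}(\tau,\eta)\big|\le C\tau^{-1/4}\gg(\tau,\eta),\label{frozen}\\
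G_{\tilde h}^*-G_h^*=G_{\tilde h}^*\,(\tilde h-h)\cdot D_h^*.\label{res}
\end{gather}
Both $G_h$ and $D_h$ are bounded from $L^2(\DD)$ to $\HH$. The constants depend on $h$ only through a bound for $\|h\|_\infty$.
\end{myprop}

\begin{proof}
Let $G_0$ be the transition density for $h=0$, and let $D_0=\nabla_{y'}G_0$. For these kernels, \eqref{gauss} and \eqref{frozen} are the classical parametrix estimates \cite[Chapters 1 and 9]{Fr}.

It\^o's formula applied to $G_0^*\Phi$ gives
\[
G_h^*\Phi=G_0^*\Phi+G_h^*(h\cdot D_0^*\Phi)
\]
for test functions $\Phi$, and hence for bounded Borel $\Phi$. Iteration yields $G_h=\sum_{j\ge0}(D_0h)^jG_0$. Define $D_h=\sum_{j\ge0}(D_0h)^jD_0$. By the semigroup property of Gaussian densities, the $j$th terms are bounded by $c_j\tau^{j/2}\gg$ and $c_j\tau^{(j-1)/2}\gg$. The beta integrals in time make $c_j$ decrease faster than any geometric sequence. This proves \eqref{gauss} and \eqref{frozen}. The identity $(I-D_0h)G_{\tilde h}=G_0+D_0(\tilde h-h)G_{\tilde h}$ gives \eqref{res}.

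For test functions $v_0,v_1$, the function $v=G_0v_0+D_0v_1$ solves
\[
\partial_tv=\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}v)+v_0-\operatorname{div}v_1,\qquad v(0)=0.
\]
Multiplying by $v$ and using Gronwall's inequality gives $\|v\|_2+\|\nabla v\|_2\le C(\|v_0\|_2+\|v_1\|_2)$. Thus $(\partial_t+1-\Delta)v=\tilde v_0+\operatorname{div}\tilde v_1$, with the same bound for $\tilde v_0,\tilde v_1$. Extend these data by zero and solve this equation on $\R^{1+d}$ by the Fourier transform. The solution extends $v$ and gives the bound in $\HH$. For general $h$, use $G_h=G_0+D_0hG_h$ and $D_h=D_0+D_0hD_h$.
\end{proof}

\noindent\textbf{The environment.}
Fix a large integer $\bar r$ and put $p=\bar r+q+n$. For $0\le r\le\bar r$, let $H_r$ be the separable Hilbert space of functions $\varphi(x,\zeta)$ with
\[
\|\varphi\|_r^2=\sum_{j\le r}\E\int_{\R^n}|\nabla_x^j\varphi(x,\zeta)|^2(1+|x|)^{2(r-p)}\,\d x<\infty.
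\]
These spaces decrease with $r$, and their duals $H_r^*$ increase. By (H4), $f(z,u)$ belongs to $H_{\bar r}$, is continuous in $u$ there, and has norm at most $C\e^{q|y|}$.

Put $\LL_r=L^2(\DD;H_r^*)$, and let $\HH_r$ be the $H_r^*$-valued version of $\HH$. The bounds of Proposition \ref{scalar} hold for these spaces, coordinate by coordinate in an orthonormal basis. The pairing $\la v,\Phi\ra$ includes integration over $\DD$.

Many operators below change the index $r$ by a fixed amount that does not depend on $\bar r$. We call such an operator \emph{tame} if it is bounded after this change of index. Operators on $H_r$-valued functions lower the index, and their adjoints raise it. Each argument composes a number of tame operators that is known in advance, and $\bar r$ is chosen larger than the total change. We therefore often omit the index.

For a fixed path of $Y$, let $X^{s,x}$ solve \eqref{X} from $x$ at time $s$. Define $M_{s,t}\varphi(x,\zeta)$ as the expectation of $\varphi(X_t^{s,x},\zeta)$ over $B$ alone. Then, uniformly in $z,s,t$ and the path,
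\begin{equation}\label{tame}
\|A(z)\varphi\|_r\le C\|\varphi\|_{r+2},\qquad \|M_{s,t}\varphi\|_r\le C\|\varphi\|_{r+n}.
\end{equation}
The first bound follows directly from (H3). For the second, fix $\zeta$. Sobolev's inequality on unit balls bounds the derivatives of $\varphi$ of order at most $r$ by $C(1+|x|)^{p-r-n}$ times its norm of index $r+n$. Under (H3), all moments of $(1+|X_t^{s,x}|)/(1+|x|)$ and of $\nabla_x^jX_t^{s,x}$, $j\ge1$, are bounded \cite[Chapter 4]{Kun}. Hence $M_{s,t}\varphi$ obeys the same pointwise bounds. Square these bounds and integrate in $x$ and $\zeta$.

With $A_\theta=A(\theta,Y_\theta)$, we have
\begin{equation}\label{kolm}
M_{s,t}=I+\int_s^tM_{s,\theta}A_\theta\,\d\theta=I+\int_s^tA_\theta M_{\theta,t}\,\d\theta.
\end{equation}
The first equality is It\^o's formula. It shows that $M_{s,t}-I$ is tame with norm $O(t-s)$. The second follows by inserting the first into $M_{s,t}-I=\sum_i(M_{s_i,s_{i+1}}-I)M_{s_{i+1},t}$ and refining the partition.

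Define
\[
\bG_h^*\Phi(z')=\E^h_{z'}\int_s^TM_{s,t}\Phi(t,Y_t)\,\d t,\qquad
\bD_h^*=D_h^*(I+A\bG_h^*).
\]
By \eqref{gauss} and \eqref{tame}, these operators are tame on $L^2$, and also on functions with $\|\Phi(z)\|_r\le C\e^{q|y|}$. Let $\bG_h,\bD_h$ be their adjoints. Finally, define $m_h$ by
\[
\la m_h,\Phi\ra=\E^h\int_0^T\Phi(t,Y_t)(X_t,\zeta)\,\d t
=\E\big[(\bG_h^*\Phi)(0,y_0)(x_0,\zeta)\big].
\]
The right side is at most $C\int\gg(t,y-y_0)\|\Phi(z)\|_{2n}\d z$ in absolute value. So $m_h$ is an $H_{2n}^*$-valued function with
\begin{equation}\label{mbound}
\|m_h(z)\|\le C\gg(t,y-y_0).
\end{equation}

\begin{myprop}\label{joint}
The following statements hold, uniformly for bounded $\|h\|_\infty$.
\begin{itemize}
\item[(a)] $\bD_h$ is tame from $\LL$ to $\HH$. The operators $D_h$ and $\bD_h-D_h$ have the form $v\mapsto\int_0^tS(t,s)v(s)\d s$. Here $S(t,s)$ is tame on $L^2(\R^d;H_r^*)$, with norm at most $C(t-s)^{-1/2}$ and $C(t-s)^{1/2}$, respectively.
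\item[(b)] If $\chi(t)$ is smooth and vanishes near $0$, then $\chi m_h$ is bounded in $\HH_r$, for an index $r$ independent of $\bar r$.
\item[(c)] If $\|\Phi(z)\|_{\bar r}\le C\e^{q|y|}$, then
\begin{equation}\label{pert}
\la m_{\tilde h},\Phi\ra=\la m_h,\Phi\ra+\la m_{\tilde h},(\tilde h-h)\cdot\bD_h^*\Phi\ra.
\end{equation}
\end{itemize}
\end{myprop}

\begin{proof}
By \eqref{kolm} and the Markov property of $Y$,
\begin{equation}\label{two}
\bG_h^*=(I+\bG_h^*A)G_h^*=G_h^*(I+A\bG_h^*).
\end{equation}
Thus $\bG_h=G_h(I+A^*\bG_h)$ is tame from $\LL$ to $\HH$, and so is $\bD_h=D_h+\bG_hA^*D_h$. The time kernel of $\bG_h$ is bounded, and that of $D_h$ is $O((t-s)^{-1/2})$. This proves (a).

The Markov property also gives $\bG_h^*(\chi\Phi)=\chi\bG_h^*\Phi+\bG_h^*(\chi'\bG_h^*\Phi)$. Evaluating at the initial point, we get $\chi m_h=\bG_h(\chi'm_h)$. Since $\chi'm_h\in\LL$ by \eqref{mbound}, (b) follows.

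By \eqref{two} and \eqref{res},
\[
\bG_{\tilde h}^*-\bG_h^*=(I+\bG_{\tilde h}^*A)(G_{\tilde h}^*-G_h^*)(I+A\bG_h^*)
=\bG_{\tilde h}^*\,(\tilde h-h)\cdot\bD_h^*.
\]
Evaluation at the initial point gives (c).
\end{proof}

\begin{myprop}\label{cont}
$J$ is continuous on $\RR$. In particular, an optimal relaxed Markov control exists.
\end{myprop}

\begin{proof}
Let $\mu^j\to\mu$ and write $m^j=m_{b^{\mu^j}}$. Put
\[
F(z,u)=f(z,u)+b(z,u)\cdot(\bD_{b^\mu}^*f^\mu)(z).
\]
By \eqref{pert}, $J(\mu^j)-J(\mu)=\la m^j,F^{\mu^j}-F^\mu\ra$. By \eqref{mbound}, the contribution from outside a large box $Q$ is uniformly small.

In $L^2(Q;C(U;H_r))$, approximate $F$ by finite sums of terms $\psi(z,u)\varphi$, where $\varphi\in H_r$ and $\psi$ is scalar, bounded and continuous in $u$. For each term, the scalar functions $z\mapsto m^j(z)(\varphi)$ are relatively compact in $L^2(Q)$, by Proposition \ref{joint}(b). Also $\psi^{\mu^j}-\psi^\mu\to0$ weakly in $L^2(Q)$. The integral of their product therefore tends to zero.
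\end{proof}

\subsection{Removal of the randomization}

Fix $\mu,\nu\in\RR$ and a box $Q$, and put $Z=b^\nu-b^\mu$. Let $\WW$ be the space of bounded real Borel functions vanishing outside $Q$. For $w\in\WW$, let $I(w)$ be the expected cost for the drift $b^\mu+wZ$ and the running cost $f^\mu+w(f^\nu-f^\mu)$. Thus $I(w)=J(\mu+w(\nu-\mu))$ whenever $\mu+w(\nu-\mu)$ belongs to $\RR$. The next proposition is the main step.

\begin{myprop}\label{flat}
If $I(w)\ge I(0)$ for all $w\in\WW$ with sufficiently small supremum norm, then $I$ is constant on $\WW$.
\end{myprop}

Two lemmas precede the proof. Put
\[
K=\bD_{b^\mu}Z,\qquad K^0=D_{b^\mu}Z,\qquad K_\lambda=\e^{-\lambda t}K\e^{\lambda t},\qquad K^0_\lambda=\e^{-\lambda t}K^0\e^{\lambda t},
\]
where functions act by multiplication. The time kernel of $K_\lambda$ is that of $K$ multiplied by $\e^{-\lambda(t-s)}$. By Proposition \ref{joint}(a),
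\begin{equation}\label{damp}
\|K^0_\lambda\|\le C\lambda^{-1/2},\qquad \|K_\lambda-K^0_\lambda\|\le C\lambda^{-3/2}.
\end{equation}

For $0<\veps\le1$, a \emph{cluster} of length $j\ge2$ is an operator
\[
\bR=\veps^{-j}\phi_jK_{\lambda_{j-1}}\phi_{j-1}\cdots K_{\lambda_1}\phi_1,
\qquad \phi_i\in\WW,\quad|\phi_i|\le1,\quad\lambda_i\ge\frac1{4\veps^2}.
\]
The $\phi_i$ and $\lambda_i$ may depend on $\veps$. Replacing $K$ by $K^0$ gives an operator $R$ with a scalar kernel $R(z,z')$ supported in $Q\times Q$. Set
\[
\kappa(z)=\int R(z,z')\,\d z',\qquad
\alpha(z)=\int R(z,z')(y'-y)\,\d z',\qquad
\wt\bR=\bR-\kappa.
\]
We extend these definitions linearly to sums of clusters.

\begin{mylem}\label{cluster}
For clusters of a fixed length, $\kappa\in\WW$ and the following hold.
\begin{itemize}
\item[(a)] $\wt\bR$ is tame from $\HH$ to $\LL$, with a bound independent of $\veps,\phi_i,\lambda_i$.
\item[(b)] For each fixed $v\in\HH$, we have $\wt\bR v-\alpha\cdot\nabla_yv\to0$ in $\LL$ as $\veps\to0$, after the same change of index.
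\item[(c)] $|\alpha|\le C$, and $\alpha\mathbf 1_{\{Z=0\}}\to0$ in measure.
\end{itemize}
\end{mylem}

\begin{proof}
By \eqref{damp}, $\|\bR-R\|\le C\veps^{-j}\veps^{j-2}\veps^3=C\veps$. So it suffices to treat $R$.

Let $\rho$ be the $(j-1)$-fold convolution of $\mathbf 1_{\{\tau>0\}}\e^{-\tau/4}\tau^{-1/2}\gg(\tau,\eta)$. It is integrable and has finite moments of all orders. By \eqref{gauss} and scaling,
\begin{equation}\label{Rbound}
|R(z,z')|\le\frac C\veps\,|Z\mathbf 1_Q|(z')\;\veps^{-d-2}\rho\Big(\frac{t-s}{\veps^2},\frac{y-y'}\veps\Big).
\end{equation}
In particular, $\kappa\in\WW$.

Extend $v\in\HH$ to $\R^{1+d}$. By Plancherel's theorem, the quotient
\[
\veps^{-1}\big(v(\,\cdot-(\veps^2\tau,\veps\eta))-v\big)
\]
has $L^2$ norm at most $C(\sqrt\tau+|\eta|)\|v\|_\HH$, and it converges in $L^2$ to $-\eta\cdot\nabla_yv$. Moreover,
\[
(R-\kappa)v(z)=\int R(z,z')\big(v(z')-v(z)\big)\,\d z'.
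\]
Now \eqref{Rbound} and Minkowski's inequality give (a). Subtracting $(y'-y)\cdot\nabla_yv(z)$ inside the bracket and using dominated convergence in $(\tau,\eta)$ gives (b). Finally,
\[
|\alpha(z)|\le C\int|\eta|\rho(\tau,\eta)\,|Z\mathbf 1_Q|\big(z-(\veps^2\tau,\veps\eta)\big)\,\d\tau\,\d\eta.
\]
The right side is bounded and converges in $L^1$ to a constant multiple of $|Z\mathbf 1_Q|$. This proves (c).
\end{proof}

Let $\phi\in\WW$ with $|\phi|\le1$, and let $\xi:\DD\to\R^d$ be Borel with finitely many values. Neither depends on $\veps$. From now on $\lambda=1/(4\veps^2)$. Put $\vartheta(z)=\xi(z)\cdot y/\veps$ and
\[
\bS_\xi=\veps^{-2}\big[(\phi\cos\vartheta)K_\lambda(\phi\cos\vartheta)+(\phi\sin\vartheta)K_\lambda(\phi\sin\vartheta)\big].
\]

\begin{mylem}\label{pair}
For $v\in\HH$, we have $\wt\bS_\xi v\to\phi^2\alpha_\xi\cdot\nabla_yv$ in $\LL$ as $\veps\to0$, where
\begin{equation}\label{alpha}
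\alpha_\xi=\frac{(\xi\cdot Z)\,a\xi}{\big(\frac14+\frac12\xi\cdot a\xi\big)^2}-\frac Z{\frac14+\frac12\xi\cdot a\xi}.
\end{equation}
\end{mylem}

\begin{proof}
By Lemma \ref{cluster}, it suffices to show that the bounded function $\alpha$ associated with $\bS_\xi$ tends to $\phi^2\alpha_\xi$ in measure. Substitute $z'=z-(\veps^2\tau,\veps\eta)$ and write $a=a(z)$. By \eqref{frozen}, up to an error $O(\veps^{1/2})$,
\[
\alpha(z)=-\phi(z)\int\phi(z')\cos\big(\vartheta(z)-\vartheta(z')\big)\,\e^{-\tau/4}\,
\eta\,\frac{Z(z')\cdot a^{-1}\eta}\tau\,\Gamma_a(\tau,\eta)\,\d\eta\,\d\tau.
\]
Fix $(\tau,\eta)$. Continuity of translations gives $(\phi Z)(z')\to(\phi Z)(z)$ in $L^1(Q)$. It also gives $\xi(z')=\xi(z)$ outside a subset of $Q$ whose measure tends to zero. Where this equality holds, the cosine is $\cos(\xi(z)\cdot\eta)$. By dominated convergence we may pass to the limit in $L^1(Q)$.

Differentiating the Gaussian characteristic function twice yields
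\[
\int\cos(\xi\cdot\eta)\,\eta\,\frac{Z\cdot a^{-1}\eta}\tau\,\Gamma_a(\tau,\eta)\,\d\eta
=\big(Z-\tau(\xi\cdot Z)a\xi\big)\e^{-\tau\xi\cdot a\xi/2}.
\]
Integration against $-\e^{-\tau/4}\d\tau$ gives \eqref{alpha}.
\end{proof}

Let $\xi^*=a^{-1}Z/(Z\cdot a^{-1}Z)^{1/2}$ where $Z\ne0$, and let $\xi^*=0$ elsewhere. This is a bounded function, and \eqref{alpha} gives
\begin{equation}\label{cancel}
\alpha_0=-4Z,\qquad \alpha_{\xi^*}=\tfrac49Z,\qquad \tfrac19\alpha_0+\alpha_{\xi^*}=0.
\end{equation}
This is the cancellation described in the introduction.

\medskip\noindent\textbf{Proof of Proposition \ref{flat}.}
We divide the proof into five steps.

\smallskip\textbf{Step 1: the Taylor coefficients.}
Choose a smooth $\chi(t)$ that vanishes near $0$ and equals $1$ on $Q$. Put
\[
m=\chi m_{b^\mu}\in\HH,\qquad \Psi=\mathbf 1_Q\big(f^\nu-f^\mu+Z\cdot\bD_{b^\mu}^*f^\mu\big),
\]
and define
\[
\Pi_j(w_1,\dots,w_j)=\la w_jKw_{j-1}\cdots Kw_1m,\Psi\ra,\qquad P_j(w)=\Pi_j(w,\dots,w).
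\]
Write $m^w=m_{b^\mu+wZ}$. By \eqref{pert}, $I(w)-I(0)=\la wm^w,\Psi\ra$, and $m^w=m+Kwm^w$ on $Q$. Iterating and using \eqref{mbound}, we obtain for every $k$
\begin{equation}\label{taylor}
I(\theta w)-I(0)=\sum_{j=1}^k\theta^jP_j(w)+O(|\theta|^{k+1}),\qquad\theta\to0.
\end{equation}
In particular, the $P_j$ do not depend on $\bar r$.

By Girsanov's theorem,
\[
I(\theta w)=\E^{b^\mu}\Big[\e^{\theta N_T-\theta^2[N]_T/2}\int_0^T\big(f^\mu+\theta w(f^\nu-f^\mu)\big)\,\d t\Big],
\]
where $N$ is a continuous martingale with bounded quadratic variation $[N]$. The costs are square integrable, so this is an entire function of $\theta$. It is therefore enough to prove that every $P_k$ vanishes on $\WW$.

We argue by induction. Suppose that $P_j=0$ for $1\le j<k$. By \eqref{taylor} and the hypothesis,
\begin{equation}\label{pos}
P_k(w)\ge0\qquad\text{for every }w\in\WW,
\end{equation}
whatever the size of $w$. If $k$ is odd, replacing $w$ by $-w$ gives $P_k=0$. Assume from now on that $k$ is even.

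Fix an index $r$ so large that $m$ and all $Kwm$ lie in $\HH_r$, and that Lemma \ref{cluster}(b) holds in $\LL_r$ for $v=m$ and all lengths up to $k$. Then take $\bar r$ large enough to apply $k$ further operators $\wt\bR K$ of such lengths and to pair the result with $\Psi$.

\smallskip\textbf{Step 2: shorter products vanish.}
We claim that
\begin{equation}\label{short}
\Pi_j(w_1,\dots,w_j)=0\qquad\text{for }1\le j<k\text{ and all }w_i\in\WW.
\end{equation}
By polarization, the sum of $\Pi_j$ over all permutations of its arguments is zero. If $w_1,\dots,w_j$ are supported in successive disjoint time intervals, only the identity permutation contributes. So \eqref{short} holds in that case.

In general, divide $(0,T)$ into intervals of length at most $\delta$, and delete from the time kernel of $K$ the pairs $(t,s)$ lying in the same interval. This changes $K$ by an operator of norm $O(\delta^{1/2})$. The modified $\Pi_j$ is a sum of terms of the kind just treated, so it is zero. Letting $\delta\to0$ proves the claim.

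\smallskip\textbf{Step 3: derivatives of $m$ are limits of short products.}
Let $\VV$ be the closed linear span in $\LL_r$ of the functions $w_1m$ and $w_2Kw_1m$, with $w_1,w_2\in\WW$. It is stable under multiplication by bounded scalar functions. We claim that
\begin{equation}\label{grad}
\mathbf 1_{Q\cap\{Z\ne0\}}\,\partial_lm\in\VV,\qquad 1\le l\le d,
\end{equation}
where $\partial_l=\partial/\partial y_l$.

Apply Lemma \ref{pair} with $\phi=\mathbf 1_Q$ and constant $\xi$. The factors $\e^{\pm\lambda t}$ can be absorbed into the multipliers, so $\wt\bS_\xi m\in\VV$. Hence $\mathbf 1_Q\alpha_\xi\cdot\nabla_ym\in\VV$. Taking $\xi=0$ gives $\mathbf 1_QZ\cdot\nabla_ym\in\VV$. It follows that $\mathbf 1_Q(\xi\cdot Z)(a\xi)\cdot\nabla_ym\in\VV$ for every $\xi$.

Put $m_i=\sum_la_{il}\partial_lm$. Polarization in $\xi$ gives $\mathbf 1_Q(Z_im_l+Z_lm_i)\in\VV$ for all $i,l$, and in particular $\mathbf 1_QZ_im_i\in\VV$. Therefore
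\[
\mathbf 1_QZ_i^2m_l=Z_i\,\mathbf 1_Q(Z_im_l+Z_lm_i)-Z_l\,\mathbf 1_QZ_im_i\in\VV.
\]
Sum over $i$, multiply by $(|Z|^2+\delta)^{-1}$, and let $\delta\to0$. Since $a^{-1}$ is bounded, \eqref{grad} follows.

\smallskip\textbf{Step 4: a random perturbation with small expected cost.}
Fix $\phi\in\WW$ with $|\phi|\le1$, and fix $\delta>0$. By \eqref{cancel}, there is a finitely valued uniform approximation $\xi$ of $\xi^*$ with $|\frac19\alpha_0+\alpha_\xi|\le\delta$. Let $O_0,O_1,O_2$ be independent centered Ornstein--Uhlenbeck processes with covariance $\e^{-\lambda|t-s|}$. They live on an auxiliary probability space, with expectation $\mathbf E$. Define a random element of $\WW$ by
\[
w_\veps(z)=\frac{\phi(z)}\veps\Big(\tfrac13O_0(t)+O_1(t)\cos\vartheta(z)+O_2(t)\sin\vartheta(z)\Big).
\]
We show that
\begin{equation}\label{upper}
\limsup_{\veps\to0}\mathbf EP_k(w_\veps)\le C\delta,
\end{equation}
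with $C$ independent of $\xi$ and $\delta$.

Write $P_k(w_\veps)$ as an absolutely convergent integral over $t_1<\dots<t_k$. Wick's formula expresses the expectation as a sum over pairings of $\{1,\dots,k\}$, each pair being assigned one of the three processes. The covariance factor of a pairing is
\[
\prod_{i=1}^{k-1}\e^{-n_i\lambda(t_{i+1}-t_i)},
\]
where $n_i$ counts the pairs with one element at most $i$ and the other larger than $i$. So the $i$th operator $K$ becomes $K_{n_i\lambda}$. Cutting at all places where $n_i=0$, we get
\begin{equation}\label{wick}
\mathbf EP_k(w_\veps)=\sum_{j_1+\dots+j_l=k}\la\bC_{j_l}K\cdots\bC_{j_2}K\bC_{j_1}m,\Psi\ra.
\end{equation}
The sum is over all $l\ge1$ and all positive even $j_1,\dots,j_l$. Each $\bC_j$ is a sum of clusters of length $j$, whose number depends only on $j$. In particular,
\[
\bC_2=\tfrac19\bS_0+\bS_\xi.
\]

We may replace every $\bC_j$ in \eqref{wick} by $\wt\bC_j$. Indeed, $\bC_j-\wt\bC_j$ is multiplication by a single element of $\WW$. After absorbing the exponentials into the multipliers, each additional term is a value of some $\Pi_i$ with $i<k$. It vanishes by \eqref{short}.

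Each summand now has the form $\Lambda_\veps(\wt\bC_{j_1}m)$, where
\[
\Lambda_\veps(v)=\la\wt\bC_{j_l}K\cdots\wt\bC_{j_2}Kv,\Psi\ra,
\]
with $\Lambda_\veps(v)=\la v,\Psi\ra$ if $l=1$. By Proposition \ref{joint}(a) and Lemma \ref{cluster}(a), $\Lambda_\veps$ is bounded on $\LL_r$, uniformly in $\veps$ and $\xi$. There are two cases.

If $j_1=2$, Lemma \ref{pair} gives $\limsup_{\veps\to0}\|\wt\bC_2m\|\le C\delta$. So the upper limit of the summand is at most $C\delta$.

If $j_1\ge4$, then $\Lambda_\veps(w_1m)$ and $\Lambda_\veps(w_2Kw_1m)$ are sums of values of $\Pi_i$ with $i\le k-j_1+2<k$. Hence $\Lambda_\veps$ vanishes on $\VV$. By Lemma \ref{cluster}(b) and (c),
\[
\wt\bC_{j_1}m=\mathbf 1_{Q\cap\{Z\ne0\}}\,\alpha\cdot\nabla_ym+o(1)\qquad\text{in }\LL_r,
\]
with $\alpha$ bounded. The first term belongs to $\VV$ by \eqref{grad}, so the summand tends to zero. This proves \eqref{upper}.

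\smallskip\textbf{Step 5: a lower bound.}
The Gaussian variable
\[
\Theta=O_0(0)+O_0(T)+\lambda\int_0^TO_0(t)\,\d t
\]
has covariance $2$ with $O_0(t)$ for every $t\in[0,T]$. Its variance is therefore $2(2+\lambda T)$. Gaussian projection gives $w_\veps=\Theta_\veps\phi+w_\veps'$, where $w_\veps'$ is independent of $\Theta_\veps$ and
\[
\Theta_\veps=\frac\Theta{3\veps(2+\lambda T)},\qquad
\operatorname{Var}\Theta_\veps=\frac8{9(T+8\veps^2)}\ge\frac8{9(T+8)}.
\]
The polynomial $\pi(\theta)=\mathbf EP_k(\theta\phi+w_\veps')$ has degree at most $k$, and its coefficient of $\theta^k$ is $P_k(\phi)$. It is nonnegative by \eqref{pos}. All norms on the polynomials of degree at most $k$ are equivalent, so
\[
\mathbf EP_k(w_\veps)=\mathbf E|\pi(\Theta_\veps)|\ge c(k,T)\,|P_k(\phi)|,\qquad c(k,T)>0.
\]
Together with \eqref{upper}, this gives $|P_k(\phi)|\le C\delta$. Since $\delta$ and $\phi$ were arbitrary, $P_k=0$. The induction is complete. \hfill$\square$

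\medskip\noindent\textbf{Proof of Theorem \ref{main}.}
We begin with (ii). Suppose first that $\nu=\mu$ outside a box $Q$, and that $\nu_z\le L\mu_z$ for all $z$ and some $L\ge1$. Then $\mu+w(\nu-\mu)\in\RR$ whenever $|w|\le1/L$. So Proposition \ref{flat} applies, and $J(\nu)=I(\mathbf 1_Q)=I(0)=J(\mu)$.

For general $\nu$, take a finite continuous partition of unity $(\psi_i)$ on $U$ whose members have supports of diameter at most $1/j$. Put
\[
\nu_z^j(\d u)=\sum_i\frac{\nu_z(\psi_i)}{\mu_z(\psi_i)}\,\psi_i(u)\,\mu_z(\d u),\qquad 0/0:=0.
\]
By the condition on supports, $\mu_z(\psi_i)=0$ implies $\nu_z(\psi_i)=0$ for almost every $z$. So $\nu^j\in\RR$, and $\nu^j\to\nu$.

Let the boxes $Q_L$ increase to $\DD$. Define $\nu_z^{j,L}=\nu_z^j$ if $z\in Q_L$ and all the above ratios are at most $L$, and $\nu_z^{j,L}=\mu_z$ otherwise. The first case gives $J(\nu^{j,L})=J(\mu)$. Let $L\to\infty$ and then $j\to\infty$. Proposition \ref{cont} yields $J(\nu)=J(\mu)$.

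For (i), take an optimal $\mu$, which exists by Proposition \ref{cont}. For every open $O\subset U$, the set of $z$ for which $\operatorname{supp}\mu_z$ meets $O$ is the Borel set $\{z:\mu_z(O)>0\}$. The Kuratowski--Ryll-Nardzewski theorem therefore gives a Borel selection $u(z)\in\operatorname{supp}\mu_z$. By (ii), the control $\delta_u$ is optimal. \hfill$\square$

\section{Optimal Markov control for teams and for environments with feedback}

We first consider $N$ decision-makers sharing one environment. The $i$th controls
\[
\d Y_t^i=b_i(t,Y_t^i,u_t^i)\,\d t+\sigma_i(t,Y_t^i)\,\d W_t^i,\qquad u_t^i\in U_i,
\]
and observes only $(t,Y_t^i)$. The noises $W^1,\dots,W^N,B,\zeta$ are independent. The environment follows \eqref{X} with $Y=(Y^1,\dots,Y^N)$. The common running cost is $f=\sum_if_i(t,x,y,\zeta,u^i)$.

\begin{mythm}\label{team}
Suppose that each $(U_i,b_i,\sigma_i)$ satisfies (H1) and (H2), that (H3) holds, and that $g$ and each $f_i$ satisfy (H4). Then some profile of deterministic Markov controls is optimal among all profiles of relaxed Markov controls.
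\end{mythm}

\begin{proof}
Regard a profile as the product control for the joint process $Y$. Since the drift and the cost are additive in the actions, the cost of a joint control depends only on its $N$ marginals. If a sequence of profiles converges componentwise, every limit point of the product controls has the limiting components as its marginals. By Proposition \ref{cont}, the cost is continuous on the compact set of profiles. So an optimal profile exists.

Fix all its components except the $i$th. The remaining problem is that of Section 2, with $\zeta$ replaced by $(\zeta,(Y^l)_{l\ne i})$. Hypothesis (H4) holds with $\Xi$ multiplied by $\exp(q\sum_{l\ne i}\sup_t|Y_t^l|)$. By Theorem \ref{main}, the $i$th component can be made deterministic without increasing the cost. Do this for $i=1,\dots,N$ in turn.
\end{proof}

We now allow the environment to act on the observed process. Let $d=1$ and $U=\{-1,1\}$. Let $\zeta$ take the values $1,\dots,N$ with positive probabilities $p_1,\dots,p_N$. Replace \eqref{Y} by
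\begin{equation}\label{feedback}
\d Y_t=\big(u_t+h_\zeta(Y_t)\big)\,\d t+\d W_t,\qquad h_1,\dots,h_N\in C_b^1(\R).
\end{equation}
Controls still depend only on $(t,Y_t)$.

\begin{mythm}\label{sharp}
For the system \eqref{feedback}, \eqref{X}, the following are equivalent.
\begin{itemize}
\item[(i)] For all $n$, $x_0$ and all $\beta,\gamma,f,g$ satisfying (H3) and (H4), the infimum of the cost over deterministic Markov controls is attained.
\item[(ii)] $h_1=\dots=h_N$.
\end{itemize}
\end{mythm}

\begin{proof}
Theorem \ref{main} shows that (ii) implies (i). Conversely, suppose after relabelling that $\delta=h_2-h_1$ is not identically zero. Put $H(y)=\int_{y_0}^y\delta(\eta)\,\d\eta$. Take $n=1$, $x_0=1$, $\gamma=0$, $g=0$, and
\begin{align*}
\beta&=\tfrac12\big(\delta'+h_2^2-h_1^2\big)(y)\,x,\\
f&=p_2^{-1}\mathbf 1_{\{\zeta=2\}}\,x\,\e^{-H(y)}+p_1^{-1}\mathbf 1_{\{\zeta=1\}}\,(T-t)\,\delta(y)\,u.
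\end{align*}
These data satisfy (H3) and (H4).

Fix a relaxed Markov control with mean action $v(t,y)$. Let $\mathbb P_i$ be the law of $Y$ given $\zeta=i$, and put $S_t=\int_0^t\delta(Y_s)v(s,Y_s)\,\d s$. By Girsanov's theorem and It\^o's formula, the density of $\mathbb P_2$ with respect to $\mathbb P_1$ up to time $t$ is
\[
\exp\Big(\int_0^t\delta(Y_s)\,\d Y_s-S_t-\frac12\int_0^t(h_2^2-h_1^2)(Y_s)\,\d s\Big)
=\frac{\e^{H(Y_t)-S_t}}{X_t}.
\]
Consequently,
\[
J=\E_1\int_0^T\big(\e^{-S_t}+S_t\big)\,\d t\ge T,
\]
with equality exactly when $S\equiv0$ almost surely. For a deterministic control, $|v|=1$, so equality would force $\delta(Y_t)=0$ for almost every $t$, almost surely. This is impossible, because $\mathbb P_1$ is equivalent to Wiener measure and $\delta\ne0$ on an open set.

On the other hand, take $u_j(t)=\operatorname{sgn}\sin(jt)$. The corresponding processes $S$ are uniformly bounded and tend to zero along every continuous path. The densities of the corresponding laws $\mathbb P_1$ with respect to Wiener measure are bounded in $L^2$. Hence $J(u_j)\to T$. The infimum over deterministic controls equals $T$ and is not attained.
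\end{proof}

\begin{myrem}
Theorem \ref{main} can also fail if the action enters \eqref{X} directly, or if the noise in \eqref{Y} is removed. Take $U=\{-1,1\}$, $g=0$ and zero initial values. For the first case use $Y=W$, $\d X_t=u_t\,\d t$ and $f=x^2$. For the second use $\d Y_t=u_t\,\d t$ and $f=y^2$. Both are versions of Bolza's classical example: rapid switching makes the cost tend to zero, while every deterministic control has positive cost. We do not know whether the smoothness in $x$ required by (H3) and (H4) is necessary.
\end{myrem}

\end{document}
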